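# SAM's Two Gradients Can Be Pipelined but Not Decoupled

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware minimization (SAM) evaluates two gradients on every minibatch, and the first determines where the second is taken. SAMPa hides this dependence by overlapping consecutive batches, while many cheaper variants remove it. We determine the price of removing it, over all algorithms. Suppose that a method in dimension $d$ draws $N$ batches, evaluates $P$ extra gradients at points chosen before seeing the batch, and returns to $S$ batches after seeing their gradients. On well-conditioned quadratic losses, the minimax squared distance to the solution of SAM with radius $\rho$ is

$$\frac1N+\frac{\rho^2}{1+S+P/d+N/d^2},$$

up to constants and a squared logarithm in the term $N/d^2$. One dependent gradient is therefore worth $d$ parallel gradients on the same batch, or $d^2$ gradients on fresh batches. SAMPa attains the optimal rate, and we give stochastic and nonconvex guarantees for every interpolation ratio. The separation survives multi-epoch training with unlimited memory: $K$ epochs can fail to find a flattest minimum that $2K+2$ gradients, taken in dependent pairs, find exactly.

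## 1 Introduction

Networks that fit the training data equally well can generalize very differently, so the optimizer's choice among solutions matters. *Sharpness-aware minimization* (SAM) influences this choice by taking each descent gradient at adversarially perturbed weights (Foret et al., 2021). It improves test accuracy on many tasks, at a cost of two gradients per step.

Xie, Pethick and Cevher (2024) showed with SAMPa that two devices can compute these gradients at the same time. Their method is a pipeline. One device takes the descent gradient of the current batch while the other takes the ascent gradient of the next. Every batch is still differentiated twice, and its second gradient still depends on its first. They report that simple ways around this dependence fail, and they leave the elimination of the extra computation open.

Other methods drop the dependence. They perturb with noise, with momentum, or with the gradient of another batch (Zhang et al., 2023; Becker et al., 2024; Jo et al., 2025). We call a method *decoupled* if it chooses all query points for a batch before seeing any gradient of that batch. Since the failure of one such method says nothing about the others, we ask

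<p align="center"><i>Can any decoupled method reach the solution of SAM at a comparable cost?</i></p>

In high dimension the answer is no. Our contributions are as follows.

- **The price of decoupling.** Theorem 4.4 gives upper and lower bounds for every mixture of fresh, parallel and dependent gradients. They match up to one squared logarithm. The lower bound allows randomization, unbounded queries, and unlimited memory and computation. Table 1 shows three special cases.

- **Optimality of pipelining.** Theorem 4.10 shows that SAMPa attains the minimax rate with a fixed radius. It also identifies the objective of SAMPa-$\lambda$ for every $\lambda\in[0,1]$. Xie et al. analyzed deterministic convex losses with $\lambda=0$ and left general $\lambda$ open.

- **A lower bound for multi-epoch training.** Theorem 5.1 shows that gradients stored from earlier epochs cannot replace a fresh dependent gradient. This holds for SAM's objective and for the trace of the Hessian.

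**Table 1.** Gradients needed by the best method of each type to reach mean squared distance $\varepsilon\rho^2$ from SAM's solution, for small $\varepsilon$. The tilde hides only $\log^2(1/\varepsilon)$.

| Access to each batch | Methods of this type | Gradients |
|---|---|---|
| One gradient | SGD, RandSAM, OptSAM, Momentum-SAM, AsyncSAM | $\widetilde\Theta((\rho^{-2}+d^2)/\varepsilon)$ |
| Any number, in parallel | Multi-point noise injection | $\Theta((\rho^{-2}+d)/\varepsilon)$ |
| Dependent gradients | SAM, SAMPa | $\Theta(\rho^{-2}/\varepsilon)$ |

## 2 Background and Challenge of Decoupling

We first define the solution of SAM and the three kinds of gradient access. We then consider naive attempts, which suggest the upper bounds. Throughout, $c$ and $C$ are positive absolute constants that may change between lines.

### 2.1 SAM, SAMPa and their challenge

Let the batches $\mathcal B_t$ be i.i.d., with losses $f_{\mathcal B}:\mathbb R^d\to\mathbb R$ and mean $f=\mathbb E f_{\mathcal B}$. SAM performs

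$$x_{t+1}=x_t-\eta_t\nabla f_{\mathcal B_t}\Big(x_t+\rho\frac{\nabla f_{\mathcal B_t}(x_t)}{\|\nabla f_{\mathcal B_t}(x_t)\|}\Big),\tag{SAM}$$

with the convention $0/\|0\|=0$. To first order in $\rho$, this is stochastic gradient descent on

$$F_\rho=f+\rho R,\qquad R(x)=\mathbb E\|\nabla f_{\mathcal B}(x)\|\tag{1}$$

(Zhao et al., 2022a; Compagnoni et al., 2023). For quadratic losses the statement is exact. We call the minimizer $x_\rho$ of $F_\rho$ the *solution of SAM*.

The norm in (1) is inside the expectation. This matters in practice, since perturbing along the full gradient loses most of SAM's benefit (Andriushchenko and Flammarion, 2022; Luo et al., 2025).

SAMPa-$\lambda$ starts from $y_0=x_0$ and uses

$$\begin{aligned}
g_t&=\nabla f_{\mathcal B_t}(y_t),& \widetilde g_t&=\nabla f_{\mathcal B_t}(x_t+\rho g_t/\|g_t\|),\\
y_{t+1}&=x_t-\eta_tg_t,& x_{t+1}&=x_t-\eta_t(1-\lambda)\widetilde g_t-\eta_t\lambda g_{t+1}.
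\end{aligned}\tag{SAMPa-$\lambda$}$$

The gradients $\widetilde g_t$ and $g_{t+1}$ run concurrently, but $\widetilde g_t$ has to wait for $g_t$.

**Access model.** An algorithm takes the following actions in any order, using its whole history and private randomness. It then outputs $\hat x$.

- **Open** a fresh batch: name $k\ge1$ points, then receive the gradients at these points. This uses $k-1$ *parallel gradients*.
- **Revisit** an opened batch: receive its gradient at any further point.

The algorithm has *budget* $(N,P,S)$ if it opens at most $N$ batches and, in expectation, uses at most $P$ parallel gradients and revisits at most $S$ distinct batches. Decoupled methods have $S=0$. SAM and SAMPa have $P=0$ and $S=N$.

### 2.2 Naive attempts

If a perturbation $\epsilon$ is independent of the batch, then $\mathbb E_{\mathcal B}\nabla f_{\mathcal B}(x+\epsilon)=\nabla f(x+\epsilon)$. The conditional mean of the reply contains no information about $R$.

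An algorithm can also process replies nonlinearly. The norm of a gradient is a noisy value of $R$, so derivative-free optimization applies. It costs a factor $d^2$ with one point per sample (Shamir, 2013) and a factor $d$ with two (Duchi et al., 2015). This approach looks wasteful because it discards $d-1$ of the $d$ numbers in each reply.

**Toy example.** Let $f_{\mathcal B}(x)=\|x\|^2\pm(\frac12\|x\|^2-40\langle e,x\rangle)$, with a random sign and an unknown unit vector $e$. Then $f(x)=\|x\|^2$ and $x_\rho=\rho e/2$. The mean gradient does not depend on $e$, yet a single gradient at the origin reveals $\pm e$. A general lower bound must therefore hide the solution from the entire distribution of the reply.

## 3 A Loss Whose Gradients Hide Its Sharpness

We want the law of one gradient to depend on a hidden vector $b\in\mathbb R^d$, $\|b\|\le\frac12$, through a single scalar.

Let $W$ be a symmetric matrix whose entries on and above the diagonal are independent centered Gaussians, with variance $2/d$ on the diagonal and $1/d$ above it. Then

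$$\operatorname{Cov}(Wv,Wv')=\tfrac1d\big(\langle v,v'\rangle I+v'v^\top\big).\tag{2}$$

The noise $W(x-b)$ is smallest at $b$, so it attracts SAM toward $b$. However, its covariance has the rank-one part $(x-b)(x-b)^\top/d$, which leaks the direction of $b$.

Two further terms cancel this leak. Take independent $\gamma\sim\mathcal N(0,1/d)$ and $\zeta\sim\mathcal N(0,(I-2bb^\top)/d)$, and set

$$Y(x)=W(x-b)+\gamma(x+b)+\zeta .$$

Adding the three covariances gives, for every $x$,

$$\boxed{\;Y(x)\sim\mathcal N\Big(0,\ \tfrac1d\big[(1+\|x-b\|^2)I+2xx^\top\big]\Big).\;}\tag{3}$$

Only the distance $\|x-b\|$ remains. One draw still determines this distance accurately, because Gaussian norms concentrate. We therefore multiply by an independent scale $\tau\in[1,2]$, where $\log\tau$ has density proportional to $t^2(\log2-t)^2$ on $[0,\log 2]$.

Write $Y(x)=Hx+\xi$, where $H=W+\gamma I$ and $\xi=(\gamma I-W)b+\zeta$. Define the event

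$$G=\{\|W\|\le3,\ |\gamma|\le1,\ \tfrac12\le\|\xi\|\le2\}.$$

Let $\mathcal D_b$ be the law of

$$f_{\mathcal B}(x)=\|x\|^2+\begin{cases}\frac{\tau}{16}x^\top Hx+40\tau\langle\xi,x\rangle&\text{on }G,\\[2pt] 40\langle\xi,x\rangle/\|\xi\|&\text{otherwise.}\end{cases}\tag{4}$$

On $G$ we have $\nabla f_{\mathcal B}(x)=2x+40\tau Y(x/320)$. The second case is exponentially rare and keeps the coefficients bounded.

## 4 Analysis

All proofs for this section are in Appendix A.

### 4.1 The price of decoupling

We work with a small class of problems, so the lower bound also applies to every larger class.

**Assumption 4.1.** The loss is $f_{\mathcal B}(x)=\frac12x^\top Ax+\langle a,x\rangle$, where $I\preceq A\preceq3I$ and $20\le\|a\|\le160$ almost surely, and $\|\mathbb Ea\|\le1$. The radius satisfies $0<\rho\le1$.

Curvature and gradient noise are thus of order one, and $x_\rho$ is within $3\rho$ of the minimizer of $f$. Our first lemma shows that SAM moves a distance of this order on $\mathcal D_b$.

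**Lemma 4.2.** *The law $\mathcal D_b$ satisfies Assumption 4.1, its mean loss is $\|x\|^2$, and*

$$\langle x_\rho,b\rangle\ge\rho\big(c_1\|b\|^2-Ce^{-cd}\|b\|\big)$$

*for an absolute constant $c_1>0$.*

Next we measure what each kind of access reveals. Let $Z=(\tau,W,\gamma,\xi)$ have density $p_b$ and score $\sigma=\nabla_b\log p_b(Z)$. For a statistic $X$ of $Z$, the trace of its Fisher information is $\mathcal I(X)=\mathbb E\|\mathbb E[\sigma\mid X]\|^2$.

**Lemma 4.3.** *For all $\|b\|\le\frac12$ and all fixed points $x,x_1,\dots,x_k$:*

1. $\mathcal I(\tau Y(x))\le C$.
2. $\mathcal I(\tau,Y(x_1),\dots,Y(x_k))\le50kd$.
3. $\|\sigma\|\le Cd$ *on $G$, and* $\mathbb E\|\sigma\|^4\le Cd^4$.

Estimating $b$ to constant accuracy requires information of order $d^2$. The three kinds of access supply at most order $1$, $d$ and $d^2$ per gradient, which leads to the main result.

**Theorem 4.4.** *Let $\mathcal E(N,P,S)$ be the infimum, over algorithms with budget $(N,P,S)$, of the worst-case value of $\mathbb E\|\hat x-x_\rho\|^2$ under Assumption 4.1. There is an absolute constant $d_0$ such that, for all $d\ge d_0$, integers $N\ge1$, $P\ge0$ and $0\le S\le N$,*

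$$\mathcal E(N,P,S)\ge c\left(\frac1N+\frac{\rho^2}{1+S+P/d+N/d^2}\right)\tag{5}$$

*and*

$$\mathcal E(N,P,S)\le C\left(\frac1N+\frac{\rho^2}{1+S+P/d+N/\big(d^2\log^2(2+N/d^2)\big)}\right).\tag{6}$$

In particular, after $d^2$ steps every single-gradient method is still at distance of order $\rho$ from $x_\rho$ on some problem. Plain SGD already achieves that order.

The theorem also says how often a second device is needed. If $P=0$ and $\rho^2\gg\max\{1/N,1/d^2\}$, revisiting a fraction $\Theta(\rho^2)$ of the batches is necessary and sufficient for the rate $1/N$.

*Remark 4.5 (Other targets).* The second term of (5) remains a lower bound for any measurable target within $c_0\rho$ of $x_\rho$, where $c_0>0$ is absolute. For $\rho\le c_0/3$, this includes the minimizer of the exact worst-case loss $\mathbb E\max_{\|\epsilon\|\le\rho}f_{\mathcal B}(x+\epsilon)$.

*Remark 4.6 (Loss values).* Allow a constant term in Assumption 4.1. If queries stay in a ball of absolute radius, (5) holds even when each gradient comes with the loss value.

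*Remark 4.7 (Non-quadratic losses).* Suppose instead that $I\preceq\nabla^2f_{\mathcal B}\preceq3I$, the Hessians are $\frac12$-Lipschitz, and $a=\nabla f_{\mathcal B}(0)$ obeys the same bounds. Then the risk is at most $C\big(1/N+\rho^2/(1+S+P/d+\sqrt N/d)\big)$. The thresholds $S\asymp1$, $P\asymp d$ and $N\asymp d^2$ are therefore unchanged.

### 4.2 Pipelining is optimal

The analysis of SAMPa needs neither convexity nor a lower bound on the gradient norms.

**Assumption 4.8.** Almost surely, $f_{\mathcal B}$ has an $L$-Lipschitz gradient and an $M$-Lipschitz Hessian. Moreover, $\mathbb E|f_{\mathcal B}(0)|+\mathbb E\|\nabla f_{\mathcal B}(0)\|^2<\infty$.

For $\lambda>0$, the iterate $x_t$ already depends on $\mathcal B_t$. We therefore follow

$$z_{t+1}=x_t-\eta_t(1-\lambda)\widetilde g_t,$$

which equals $x_{t+1}$ when $\lambda=0$. Both $z_t$ and $y_t$ are determined by $\mathcal B_0,\dots,\mathcal B_{t-1}$. Let $\mathbb E_t$ condition on these batches, and put

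$$r=(1-\lambda)\rho,\qquad \Gamma(x)=\mathbb E\big(\|\nabla f_{\mathcal B}(x)\|+L\rho\big)^2 .$$

Following an idea of Xie et al., our potential charges for the error of the auxiliary sequence:

$$\mathcal V_t(w)=\|z_t-w\|^2+\|y_t-z_t\|^2 .$$

**Lemma 4.9.** *Suppose Assumption 4.8 holds and $\nabla^2f\succeq\mu I$ for some $\mu\in[-L,L]$. Let $0<\eta_t\le1/(16L)$ and $0\le\eta_{t-1}-\eta_t\le L\eta_t^2$. For $t\ge1$, any $w$ determined by $\mathcal B_0,\dots,\mathcal B_{t-1}$, and $\Delta=\|z_t-w\|$,*

$$\begin{aligned}\mathbb E_t\mathcal V_{t+1}(w)\le{}&\big(1-\eta_t(\mu-rM)+6\eta_t^2L^2\big)\Delta^2+\tfrac34\|y_t-z_t\|^2\\&-2\eta_t\big(F_r(z_t)-F_r(w)\big)+\eta_tM\rho^2\Delta+62\eta_t^2\Gamma(z_t).\end{aligned}$$

The objective here is $F_r$, so the interpolation ratio rescales the radius.

**Theorem 4.10.** *Suppose Assumption 4.8 holds and $\lambda\in[0,1]$.*

1. *Under Assumption 4.1, with $x_0=0$ and $\eta_t=4/(t+10^4)$,*
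$$\mathbb E\|z_T-\arg\min F_r\|^2\le C/T.$$

2. *Suppose $M=0$, $f$ is convex, and $x^\star$ minimizes $F_r$. With $\eta_t=1/(16L\sqrt T)$, the average $\bar z$ of $z_1,\dots,z_T$ satisfies*
$$\mathbb EF_r(\bar z)-F_r(x^\star)\le\frac{C\big(L\|x_0-x^\star\|^2+\Gamma(x^\star)/L\big)}{\sqrt T}.$$

3. *Suppose $\Gamma\le\bar\Gamma$ everywhere and $\inf F_r>-\infty$. Let $\ell=L+\rho M$ and $\Phi(z)=\min_w\{F_r(w)+2\ell\|w-z\|^2\}$. For a constant step $\eta\le1/(16L)$,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\Phi(z_t)\|^2\le\frac{8(F_r(x_0)-\inf F_r)}{\eta T}+C\ell\eta\bar\Gamma+4M^2\rho^4 .$$

*Remark 4.11.* For $\lambda=0$, part 1 matches (5) while using one parallel round per step. Part 3 measures stationarity through the Moreau envelope, as in Davis and Drusvyatskiy (2019). Its error floor in gradient norm is $O(M\rho^2)$, one order smaller than the gradient of the penalty.

## 5 Multi-Epoch Training

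On a finite training set, a method could store each example's gradient and use it as a perturbation in the next epoch. We show that the resulting delay is costly.

Let $f=\frac1n\sum_{i=1}^nf_i$, and let $\mathcal B$ in (1) be a uniformly drawn example. A *$K$-epoch method* visits each example at most once in each of $K$ epochs, in an adaptively chosen order. At a visit it names finitely many points and then receives the values and gradients there. It may be randomized and may remember everything.

**Theorem 5.1.** *Let $n,K,Q$ be positive integers and $d=48K^2Q$. For every $K$-epoch method that queries at most $Q$ points in total, the following hold.*

1. *There is a training set $f_i=\frac12p_i^2$, with quadratic $p_i$, and a unit vector $x^\star$ such that $f(x^\star)=\operatorname{tr}\nabla^2f(x^\star)=0$. With probability at least $3/4$, the method's output satisfies*
$$\operatorname{tr}\nabla^2f(\hat x)\ge\frac1{16K^2}.$$
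*A method that may revisit an example immediately finds $x^\star$ almost surely with $2K+2$ gradients.*

2. *If $n\ge256$ and $0<\rho\le1$, there is a training set of $2$-smooth quadratics with convex mean on which, with probability at least $3/4$,*
$$F_\rho(\hat x)-\min F_\rho\ge\frac{\rho}{4K}-\frac{60}{\sqrt n}.$$
*The averaged iterate of SAMPa has expected error at most $C/\sqrt T$ after $T$ steps.*

For large $n$, SAMPa thus does better in $O(K^2/\rho^2)$ steps than the other method does in $K$ epochs. The case $K=1$ of part 1 shows that a decoupled method needs $\Omega(d)$ gradients for a flatness problem that four gradients otherwise solve.

The proof, in Appendix B, hides a chain of length $K$ behind a private rotation for each example. Advancing along the chain requires feeding an example's reply back to that same example, and each epoch permits only one such advance.

## 6 Related Works

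**SAM.** The role of the batch was observed by Foret et al. (2021) and studied by Andriushchenko and Flammarion (2022). Compagnoni et al. (2023) and Luo et al. (2025) derive the objective (1) through diffusion approximations. Si and Yun (2023) show that stochastic SAM with a fixed radius need not converge to a minimizer of $f$. We study the cost of reproducing this displacement.

Wen et al. (2023) connect per-example SAM to the Hessian trace. Ahn et al. (2024), the closest work on dimension dependence, obtain a better upper bound for SAM-type perturbations than for random ones. Their comparison concerns two particular algorithms, whereas our lower bounds cover every algorithm with a given kind of access.

**Efficient variants of SAM.** Randomized SAM (Zhao et al., 2022b) and LookSAM (Liu et al., 2022) revisit only some batches. Our upper bound in $S$ uses a reweighted form of the former. Momentum-SAM (Becker et al., 2024), AsyncSAM (Jo et al., 2025) and the method of Eisen and Dagan (2026) take one gradient per batch and report gains over SGD. Theorem 4.4 shows that such methods cannot reproduce SAM's minibatch regularizer in general.

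**Oracle complexity.** Simultaneous queries to one sample appear in Arjevani et al. (2023). The factors $d^2$ and $d$ are familiar for oracles that return function values (Shamir, 2013; Duchi et al., 2015). Section 3 shows that they persist for sharpness when the oracle returns whole gradients.

We borrow the van Trees argument (Gill and Levit, 1995), spherical gradient estimates (Flaxman et al., 2005) and higher-order kernels (Polyak and Tsybakov, 1990). Section 5 combines the classical chain (Nesterov, 2004) with a reduction from adaptive queries to Krylov spaces, in the spirit of Chewi et al. (2023).

## 7 Conclusion and Limitations

The dependence between SAM's two gradients can be pipelined without loss in rate, and it is needed on only a fraction of the batches. Removing it raises the cost of estimating SAM's displacement by a factor $d$. Removing the second gradient altogether raises it by a factor $d^2$.

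These are worst-case statements about SAM's solution and about sharpness, and they make no claim about test accuracy. Our model treats a batch as the unit of access. It excludes methods that inspect the network or differentiate a modified loss. A squared logarithm separates (5) from (6), and the dimension in Theorem 5.1 is probably not optimal in $K$.

## A Proofs for Section 4

Under Assumption 4.1, $F_\rho$ is $1$-strongly convex and $\|\nabla F_\rho(0)\|\le4$. Hence $x_\rho$ lies in $\mathcal X=\{\|x\|\le4\}$, and

$$8\le\|\nabla f_{\mathcal B}(x)\|\le172\qquad(x\in\mathcal X).\tag{7}$$

We use the standard bound $\mathbb P(\|W\|>2+t)\le2e^{-dt^2/4}$ for $t>0$ (Davidson and Szarek, 2001). By (3), $\xi\sim\mathcal N(0,(1+\|b\|^2)I/d)$. Gaussian concentration then gives $\mathbb P(G^c)\le Ce^{-cd}$. Every fixed moment of $\|W\|$, $|\gamma|$ and $\|\xi\|$ is bounded uniformly in $b$ and $d$.

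### A.1 Proof of Lemma 4.2

The bounds on $A$ and $a$ follow from (4). Negating $(W,\gamma,\xi)$ preserves both its law and $G$. Therefore $f(x)=\|x\|^2$ and

$$\nabla R(0)=\mathbb E\frac{Aa}{\|a\|}=\frac{\mathbb E\tau}{8}\,\mathbb E\Big[\mathbf 1_G\frac{H\xi}{\|\xi\|}\Big].$$

By (2), $\operatorname{Cov}(Hb,\xi)=-\|b\|^2I/d$. Gaussian regression gives $\mathbb E[Hb\mid\xi]=-\frac{\|b\|^2}{1+\|b\|^2}\xi$, so

$$\mathbb E\frac{\langle Hb,\xi\rangle}{\|\xi\|}=-\frac{\|b\|^2}{1+\|b\|^2}\mathbb E\|\xi\|\le-c\|b\|^2 .$$

Removing $G^c$ changes this expectation by at most $Ce^{-cd}\|b\|$, by Cauchy–Schwarz.

Assume $b\ne0$, since otherwise the claim is trivial. The function $F_\rho$ is invariant under orthogonal maps that fix $b$. Its unique minimizer is therefore $t^\star b/\|b\|$ for some $|t^\star|\le4$.

Let $\phi(t)=F_\rho(tb/\|b\|)$. By (7), $2\le\phi''\le2+9\rho/8\le4$ on $[-4,4]$. Hence $t^\star=-\phi'(0)/\kappa$ for some $\kappa\in[2,4]$. We have shown that $-\phi'(0)\ge\rho(c\|b\|-Ce^{-cd})$, and the claim follows. ∎

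### A.2 Proof of Lemma 4.3

We use data processing for Fisher information. Suppose that, for every $b$, $X$ is distributed as a fixed function of a variable $U$ with score $\sigma_U$. Differentiating $\mathbb E_b\varphi(X)$ in both representations, for bounded $\varphi$, shows that the two scores have the same conditional mean given $X$. Hence $\mathcal I(X)\le\mathbb E\|\sigma_U\|^2$. Differentiation is justified because all densities below are Gaussian, or $C^1$ with compact support.

**Part 1.** Put $s^2=1+\|x-b\|^2$ and $q^2=1+2\|x\|^2/s^2$. Choose coordinates with $x$ on the first axis. By (3), $\tau Y(x)$ has the law of

$$s\tau\,d^{-1/2}(qN_1,N_2,\dots,N_d),$$

where the $N_j$ are independent standard Gaussians. Take $U=(\log(s\tau),qN_1,N_2,\dots,N_d)$.

The first coordinate is a location family in $\log s$, with a finite absolute Fisher information $I_\tau$. The second has Fisher information $2$ for $\log q$. Since $|\partial\log q/\partial\log s|\le1$ and $\|\nabla_b\log s\|\le\frac12$, we get $\mathbb E\|\sigma_U\|^2\le(I_\tau+2)/4$.

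**Part 2.** Let $\Pi$ project onto the span of the $k$ points, and let $\Pi'=I-\Pi$. Take $U=(\tau,\gamma,W\Pi,\xi)$, which determines the statistic. The law of its first three components does not depend on $b$.

The matrix $\bar W=W-\Pi'W\Pi'$ is determined by $W\Pi$, and $\Pi'W\Pi'$ is independent of $W\Pi$. Given the first three components, $\xi\sim\mathcal N(m_b,\Sigma_b/d)$ with

$$m_b=(\gamma I-\bar W)b,\qquad\Sigma_b=I-2bb^\top+\|\Pi'b\|^2\Pi'+\Pi'bb^\top\Pi'\succeq\tfrac12I .$$

The Gaussian information formula gives

$$\begin{aligned}\mathbb E\|\sigma_U\|^2&=\sum_j\mathbb E\Big[d\,\partial_jm_b^\top\Sigma_b^{-1}\partial_jm_b+\tfrac12\operatorname{tr}\big((\Sigma_b^{-1}\partial_j\Sigma_b)^2\big)\Big]\\&\le2d\,\mathbb E\|\gamma I-\bar W\|_F^2+2\sum_j\|\partial_j\Sigma_b\|_F^2 .\end{aligned}$$

Here $\mathbb E\|\gamma I-\bar W\|_F^2\le1+2\mathbb E\|W\Pi\|_F^2\le1+4k$. Also $\|\partial_j\Sigma_b\|_F\le6\|b\|+2\sqrt d\,|(\Pi'b)_j|$, so the last sum is at most $20d$. The total is at most $50kd$.

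**Part 3.** Up to terms free of $b$,

$$\log p_b(Z)=-\tfrac d2\zeta^\top(I-2bb^\top)^{-1}\zeta-\tfrac12\log(1-2\|b\|^2),\qquad\zeta=\xi+(W-\gamma I)b .$$

Differentiating gives $\|\sigma\|\le Cd(1+\|W\|+|\gamma|+\|\xi\|)^2$, which implies both claims. ∎

### A.3 The lower bound in Theorem 4.4

**Step 1: the rare event.** For a statistic $X$, let $X^+$ reveal $X$, the indicator of $G$, and all of $Z$ if $G$ fails. We claim that

$$\mathcal I(X^+)\le\mathcal I(X)+C.\tag{8}$$

Put $\sigma'=\sigma-\mathbb E[\sigma\mid X]$. Then $\mathcal I(X^+)-\mathcal I(X)=\mathbb E\|\mathbb E[\sigma'\mid X^+]\|^2$.

The event $G'=G\cap\{\mathbb P(G\mid X)\ge\frac12\}$ is determined by $X^+$, and Markov's inequality gives $\mathbb P(G'^c)\le3\mathbb P(G^c)$. On $G'$,

$$\mathbb E[\sigma'\mid X^+]=-\frac{\mathbb E[\sigma'\mathbf 1_{G^c}\mid X]}{\mathbb P(G\mid X)}.$$

By Jensen's inequality, Cauchy–Schwarz and Lemma 4.3(3), the difference is at most

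$$4\mathbb E[\|\sigma'\|^2\mathbf 1_{G^c}]+\mathbb E[\|\sigma'\|^2\mathbf 1_{G'^c}]\le Cd^2\sqrt{\mathbb P(G^c)}\le C.$$

**Step 2: information in a run.** Let $Z_1,\dots,Z_N$ generate the batches, with scores $\sigma_i$, and put $\Lambda=\sum_i\sigma_i$. We strengthen the oracle as follows.

- An opening reveals $X^+$, where $X$ is the statistic of Lemma 4.3(1) if $k=1$ and of Lemma 4.3(2) if $k\ge2$, taken at the query points divided by $320$.
- The first revisit of batch $i$ reveals $Z_i$.

These replies determine the true ones, and there are at most $2N$ of them. Let $\mathcal F_j$ be generated by the algorithm's seed and the first $j$ replies, padding with empty replies.

Each action is chosen from the past and reveals a function of one $Z_i$. By induction, the $Z_i$ are conditionally independent given $\mathcal F_j$, and each is conditioned only on its own replies, with the query points held fixed.

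Consider the martingale $\mathbb E_b[\Lambda\mid\mathcal F_j]$, which starts at zero. At an opening its increment is $\mathbb E_b[\sigma_i\mid X^+]$. By Lemma 4.3 and (8), the conditional second moment of this increment is at most $C(1+d(k-1))$.

At a first revisit the increment is $\sigma_i-\mathbb E_b[\sigma_i\mid X^+]$. It vanishes off $G$ and has norm at most $Cd$ on $G$, whichever batch the algorithm selects. Orthogonality of increments shows that the final value $\bar\Lambda$ satisfies

$$\mathbb E_b\bar\Lambda=0,\qquad\mathbb E_b\|\bar\Lambda\|^2\le C(N+dP+d^2S).\tag{9}$$

**Step 3: the prior.** Draw $b$ from $\pi(b)\propto(1-4\|b\|^2)_+^d$. Put

$$v(b)=-\nabla\log\pi(b)=\frac{8d\,b}{1-4\|b\|^2}.$$

Integration by parts gives $\mathbb E\langle b,v\rangle=d$. Since $4\|b\|^2\sim\operatorname{Beta}(d/2,d+1)$, we also have $\mathbb E\|v\|^2=12d^3/(d-1)\le24d^2$.

Let $\psi(b)$ be a measurable target within $c_0\rho$ of $x_\rho$. As $v$ is a positive multiple of $b$, Lemma 4.2 gives

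$$\mathbb E\langle\psi,v\rangle\ge\rho\big(c_1d-(Ce^{-cd}+c_0)\mathbb E\|v\|\big)\ge c_1\rho d/2\tag{10}$$

for small $c_0$ and large $d_0$.

We may project $\hat x$ onto the ball of radius $5$, since this does not increase its error. Then $\operatorname{div}_b\mathbb E_b\hat x=\mathbb E_b\langle\hat x,\Lambda\rangle=\mathbb E_b\langle\hat x,\bar\Lambda\rangle$. Integration by parts against $\pi$ gives $\mathbb E\langle\hat x,\bar\Lambda-v\rangle=0$. Since $\mathbb E_b\bar\Lambda=0$, it follows that

$$\mathbb E\langle\hat x-\psi,\bar\Lambda-v\rangle=\mathbb E\langle\psi,v\rangle .$$

Cauchy–Schwarz, (9) and (10) now yield

$$\mathbb E\|\hat x-\psi\|^2\ge\frac{(c_1\rho d/2)^2}{24d^2+C(N+dP+d^2S)}.$$

This is the second term of (5).

**Step 4: the term $1/N$.** Let $A=2I$ and $a=\pm40e_1$ with probabilities $(1\pm\theta)/2$, where $|\theta|\le1/40$. By symmetry the minimizer lies on the first axis, and minimizing there gives $x_\rho=-(20+\rho)\theta e_1$.

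For $\theta=\pm1/(40\sqrt N)$, the two solutions are at least $1/\sqrt N$ apart. The laws of $N$ complete batches have Kullback–Leibler divergence below $1/100$. Pinsker's inequality and the two-point testing bound give risk at least $c/N$. Averaging this with the bound of Step 3 proves (5). ∎

### A.4 The upper bound in Theorem 4.4

Run $N$ steps of stochastic gradient descent projected onto $\mathcal X$, with $\eta_t=2/(t+2)$ and one fresh batch per step. Suppose the estimate of $\nabla F_\rho$ has conditional bias at most $\beta$ and second moment at most $V$.

By strong convexity, the mean squared error obeys $e_{t+1}\le(1-\eta_t)e_t+\eta_t\beta^2+\eta_t^2V$. Induction gives

$$e_N\le\beta^2+\frac{4V}{N+2}.\tag{11}$$

At the current point $x$, write $g=\nabla f_{\mathcal B}(x)$ and $u=g/\|g\|$. Then $\nabla F_\rho(x)=\mathbb E[g+\rho Au]$. We use the best of four estimates.

**No correction.** The estimate $g$ has $\beta\le3\rho$ and $V\le C$. Its error is at most $C(1/N+\rho^2)$.

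**Revisits.** With probability $p=S/N$, revisit at $x+\rho u$. The difference of the two gradients is $\rho Au$, and we add $\rho Au/p$ to $g$. This is unbiased and has $V\le C(1+\rho^2/p)$. The error is at most $C(1/N+\rho^2/S)$.

**Parallel gradients.** Put $\kappa=P/N$. Draw $k\sim\operatorname{Poisson}(\kappa)$ and independent uniform unit vectors $v_1,\dots,v_k$. Open the batch at $x,x+v_1,\dots,x+v_k$, which reveals every $Av_j$. The estimate

$$g+\frac{\rho d}{\kappa}\sum_{j=1}^k\langle v_j,u\rangle Av_j$$

is unbiased. Its second term has second moment at most $9\rho^2(1+d/\kappa)$. The error is at most $C(1/N+\rho^2d/P)$.

**One gradient per batch.** Bernstein's inequality gives $|q'(0)|\le k\max_{[-1,1]}|q|$ for polynomials of degree at most $k$. By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure of total variation at most $k$. Thus there is a random pair $(h,\omega)$ with $|h|\le1$, $|\omega|\le k$ and $\mathbb E[\omega q(h)]=q'(0)$ for all such $q$.

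Draw this pair and an independent uniform unit vector $v$. With equal probabilities, return

$$2\nabla f_{\mathcal B}(x)\qquad\text{or}\qquad2\rho d\,\omega\,\|\nabla f_{\mathcal B}(x+hv)\|\,v.$$

Then $V\le C(1+\rho^2d^2k^2)$. By the divergence theorem, $d\,\mathbb E_v[\|g+hAv\|v]=\mathbb E_w\phi_w(h)$, where $w$ is uniform in the unit ball and

$$\phi_w(h)=\frac{hA(g+hAw)}{\sqrt{\|g\|^2+2h\langle g,Aw\rangle+h^2\|Aw\|^2}}.$$

Both roots of the polynomial under the square root have modulus $\|g\|/\|Aw\|$. On the complex disc $|h|\le2$, its modulus is therefore at least $(\|g\|-6)^2\ge\|g\|^2/16$, by (7). Hence $\phi_w$ is analytic there with norm at most $42$.

By Cauchy's estimate, its Taylor polynomial of degree $k$ has error at most $42\cdot2^{-k}$ on $[-1,1]$. Since $\phi_w'(0)=Au$, we get $\beta\le42\rho k2^{-k}$. Choose $k=\lceil\log_2(2+N/d^2)\rceil$. Then (11) bounds the error by $C(1/N+\rho^2d^2k^2/N)$.

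The minimum of the four bounds gives (6). ∎

### A.5 Proofs of the remarks

**Remark 4.5.** Step 3 already covers general targets. At $x_\rho$, a maximizing perturbation satisfies $\epsilon^\star=\rho(g+A\epsilon^\star)/\|g+A\epsilon^\star\|$. By (7), $\|\epsilon^\star-\rho u\|\le\rho^2$. The worst-case loss thus has the subgradient $\mathbb E[g+A\epsilon^\star]$ at $x_\rho$, of norm at most $3\rho^2$. It is $1$-strongly convex, so its minimizer is within $3\rho^2$ of $x_\rho$.

**Remark 4.6.** On $G$, add $\tau\chi$ to the loss, where $\chi\sim\mathcal N(0,1)$ is independent, and include $\chi$ in $Z$. At an opening with $k\ge2$, revealing $\chi$ and $Y(0)$ determines the values and changes only the constant in Lemma 4.3(2).

For $k=1$, put $x'=x/320$ and $s^2=1+\|x'-b\|^2$. The reply is determined by $s\tau$ and the independent centered Gaussian vector

$$s^{-1}\big(\sqrt d\,Y(x'),\ \chi+20\langle\xi,x\rangle\big).$$

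Its covariance $\Sigma$ has diagonal blocks $I+2x'x'^\top/s^2$ and $s^{-2}(1+400(1+\|b\|^2)\|x\|^2/d)$. Its off-diagonal block is $d^{-1/2}c_b$, where

$$c_b=20s^{-2}\big[(1+\|b\|^2-\langle x',b\rangle)I-bx'^\top+x'b^\top\big]x.$$

For bounded $x$, the independence of $\chi$ gives $\Sigma\succeq cI$, and the Jacobian of $c_b$ has bounded operator norm. Hence $\sum_j\|\partial_j\Sigma\|_F^2\le C$, and Lemma 4.3(1) still holds. The rest of the proof is unchanged.

**Remark 4.7.** Now $F_\rho$ is $\frac12$-strongly convex, its minimizer is in $\mathcal X$, and $\nabla R$ is $C$-Lipschitz on the ball of radius $5$. After doubling the steps, (11) holds up to constants.

Gradient differences with sufficiently small spacing approximate the Hessian-vector products in the second and third estimates to any accuracy. In the fourth, fix $h\in(0,1]$ and take $\omega=1/h$. This gives $\beta\le C\rho h$ and $V\le C(1+\rho^2d^2/h^2)$. Choose $h^2=\min\{1,d/\sqrt N\}$. ∎

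### A.6 Proof of Lemma 4.9

Abbreviate $\eta=\eta_t$, $z=z_t$, $f_t=f_{\mathcal B_t}$ and $u=g_t/\|g_t\|$. Put

$$\delta_t=\|y_t-z_t\|,\qquad h=\|\nabla f_t(z)\|+L\rho+L\delta_t,\qquad s=\nabla^2f_t(z)u .$$

The updates give $x_t=z-\eta_{t-1}\lambda g_t$ and $z_{t+1}=z-\eta D$, where

$$D=\lambda\frac{\eta_{t-1}}{\eta}g_t+(1-\lambda)\widetilde g_t .$$

Since $\eta_{t-1}/\eta\le1+L\eta\le2$, we obtain in turn

$$\|g_t\|\le h,\qquad\|x_t-z\|\le2\eta h,\qquad\|\widetilde g_t\|\le2h,\qquad\|D\|\le2h .$$

Also $\delta_{t+1}=\eta\|g_t-(1-\lambda)\widetilde g_t\|\le3\eta h$. Taylor expansion at $z$ gives

$$D=\nabla f_t(z)+rs+e,\qquad\|e\|\le L\delta_t+2L\eta h+\tfrac12M\rho^2.\tag{12}$$

Although $u$ was computed at $y_t$, it satisfies $\langle u,\nabla f_t(z)\rangle\ge\|\nabla f_t(z)\|-2L\delta_t$. Expanding $\langle u,\nabla f_t(w)\rangle\le\|\nabla f_t(w)\|$ at $z$ therefore gives

$$\langle s,w-z\rangle\le\|\nabla f_t(w)\|-\|\nabla f_t(z)\|+2L\delta_t+\tfrac M2\Delta^2.\tag{13}$$

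Insert (12) and (13) into $\mathcal V_{t+1}(w)\le\Delta^2+2\eta\langle D,w-z\rangle+13\eta^2h^2$. Using $rL\le h$, the three cross terms satisfy

$$\begin{aligned}4\eta rL\delta_t&\le\tfrac14\delta_t^2+16\eta^2h^2,\\2\eta L\delta_t\Delta&\le\tfrac14\delta_t^2+4\eta^2L^2\Delta^2,\\4L\eta^2h\Delta&\le2\eta^2h^2+2\eta^2L^2\Delta^2.\end{aligned}$$

The total coefficient of $\eta^2h^2$ is $31$, and

$$31\eta^2\mathbb E_th^2\le62\eta^2\Gamma(z)+62\eta^2L^2\delta_t^2\le62\eta^2\Gamma(z)+\tfrac14\delta_t^2 .$$

Take $\mathbb E_t$ and use $\langle\nabla f(z),w-z\rangle\le f(w)-f(z)-\frac\mu2\Delta^2$ to finish. ∎

### A.7 Proof of Theorem 4.10

The first step satisfies $\mathbb E\mathcal V_1(x_0)\le5\eta_0^2\Gamma(x_0)$.

For parts 1 and 2, let $x^\star$ minimize $F_r$ and put $v_t=\mathbb E\mathcal V_t(x^\star)$. Since $\Gamma(z)\le2\Gamma(x^\star)+2L^2\|z-x^\star\|^2$, Lemma 4.9 gives

$$v_{t+1}\le(1-\eta_t\mu+130\eta_t^2L^2)v_t-2\eta_t\mathbb E[F_r(z_t)-F_r(x^\star)]+124\eta_t^2\Gamma(x^\star).\tag{14}$$

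**Part 1.** Take $\mu=1$ and $L=3$. Then $v_1\le C$ and

$$v_{t+1}\le\Big(1-\frac2{t+10^4}\Big)v_t+\frac C{(t+10^4)^2}.$$

Induction gives $v_t\le C/(t+10^4)$.

**Part 2.** Take $\mu=0$, so the first factor in (14) is at most $1+1/T$. Put $B=v_1+124T\eta^2\Gamma(x^\star)$. Dropping the negative term shows that $v_t\le3B$ for $t\le T+1$. Summing (14) then gives

$$2\eta\sum_{t=1}^T\mathbb E[F_r(z_t)-F_r(x^\star)]\le4B.$$

Now use $B\le C(\|x_0-x^\star\|^2+\Gamma(x^\star)/L^2)$ and the convexity of $F_r$.

**Part 3.** The function $\|\nabla f_{\mathcal B}\|=\max_{\|u\|\le1}\langle u,\nabla f_{\mathcal B}\rangle$ is a maximum of $M$-smooth functions. Hence $F_r+\frac\ell2\|\cdot\|^2$ is convex. The minimizer $w$ defining $\Phi(z_t)$ is therefore unique, and

$$\nabla\Phi(z_t)=4\ell(z_t-w),\qquad F_r(z_t)-F_r(w)\ge2\ell\Delta^2.$$

Apply Lemma 4.9 with $\mu=-L$, and use $M\rho^2\Delta\le\ell\Delta^2+M^2\rho^4/(4\ell)$:

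$$\mathbb E_t\mathcal V_{t+1}(w)\le\mathcal V_t(w)-\eta\ell\Delta^2+\frac{\eta M^2\rho^4}{4\ell}+62\eta^2\bar\Gamma .$$

Multiply by $2\ell$ and add $F_r(w)$. The sequence $\Theta_t=\Phi(z_t)+2\ell\delta_t^2$ then satisfies

$$\mathbb E_t\Theta_{t+1}\le\Theta_t-\tfrac\eta8\|\nabla\Phi(z_t)\|^2+\tfrac\eta2M^2\rho^4+124\ell\eta^2\bar\Gamma .$$

Sum over $t$, using $\mathbb E\Theta_1\le F_r(x_0)+10\ell\eta^2\bar\Gamma$ and $\Theta_{T+1}\ge\inf F_r$. ∎

## B Proofs for Section 5

**Construction.** Let $m=24KQ$ and $D=Km=d/2$. Identify $\mathbb R^D$ with the $K\times m$ matrices, with the Frobenius norm. Define $J$ by its action on rows:

$$(JX)_j=\tfrac12(X_j-X_{j-1}),\qquad X_0=0.$$

Then $J$ is invertible and $\|J\|\le1$. Fix a unit vector $e\in\mathbb R^m$, and let every row of $X^\star$ equal $e/\sqrt K$. Only the first row of $JX^\star$ is nonzero.

Draw independent Haar orthogonal matrices $O_0,\dots,O_n$ on $\mathbb R^D$. For $x=(\theta,w)$, define

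$$\Psi(\theta)=J(O_0\theta-X^\star),\qquad p_i(x)=\langle O_iw,\Psi(\theta)\rangle,\qquad x^\star=(O_0^\top X^\star,0).$$

Then

$$\nabla p_i(x)=\big(O_0^\top J^\top O_iw,\ O_i^\top\Psi(\theta)\big).\tag{15}$$

**Lemma B.1.** *Suppose a $K$-epoch method receives $p_i$ and $\nabla p_i$ at no more than $Q$ points in total. Then its output satisfies $\|\Psi(\hat\theta)\|\ge1/(4K)$ with probability at least $5/6$.*

*Proof.* We sample the matrices as they are needed. For each $i$, keep the subspace on which $O_i$ has been fixed, and let $\mathcal K_i$ be its image, initially zero. Given the past, the matrices are independent, and each is a uniform isometry between the orthogonal complements of these two subspaces.

Let $\Xi_1,\dots,\Xi_{2Q+1}$ be independent standard Gaussian $K\times m$ matrices. The following rules generate the correct law.

- To compute $O_iv$, map the new direction in $v$, if there is one, to the normalized projection of the next unused $\Xi_l$ onto $\mathcal K_i^\perp$. The result and the enlarged image lie in $\mathcal K_i+\mathbb R\Xi_l$.
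- To compute $O_i^\top y$, add $y$ to $\mathcal K_i$. Draw the preimage of the new direction, if there is one, uniformly with separate randomness.

At a visit, first compute $O_0\theta$ and $O_iw$ for all named points. Only afterwards compute the transposed products in (15). This order is possible because the points are named before any reply. Including $O_0\hat\theta$, at most $2Q+1$ Gaussian matrices are used.

Let $\mathcal S\subset\mathbb R^m$ be the span of all rows of all the $\Xi_l$. Let $U_k$ consist of the matrices whose rows with index greater than $k$ lie in $\mathcal S$. For $k\ge1$,

$$\Xi_l\in U_0,\qquad J^\top U_{k-1}\subset U_{k-1},\qquad J(U_{k-1}-X^\star)\subset U_k .$$

We claim that $\mathcal K_0\subset U_{k-1}$ throughout epoch $k$. We also claim that, for $i\ge1$, $\mathcal K_i\subset U_{k-1}$ before example $i$ is visited in that epoch, and $\mathcal K_i\subset U_k$ afterwards.

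Indeed, if these inclusions hold before a visit, then every $O_0\theta$ and $O_iw$ of that visit lies in $U_{k-1}$. The transposed products add $J^\top O_iw\in U_{k-1}$ to $\mathcal K_0$ and $\Psi(\theta)\in U_k$ to $\mathcal K_i$. The claims follow by induction.

Consequently $X=O_0\hat\theta$ lies in $U_{K-1}$, so its last row lies in $\mathcal S$. The rows of $\Psi(\hat\theta)$ sum to $\frac12(X_K-e/\sqrt K)$. Cauchy–Schwarz gives

$$\|\Psi(\hat\theta)\|\ge\frac{\operatorname{dist}(e,\mathcal S)}{2K}.$$

The law of $\mathcal S$ is rotation invariant, and $\dim\mathcal S\le K(2Q+1)\le m/8$. The squared norm of the projection of $e$ onto $\mathcal S$ thus has mean at most $1/8$. By Markov's inequality, $\operatorname{dist}(e,\mathcal S)\ge\frac12$ with probability at least $5/6$. ∎

**Proof of Theorem 5.1, part 1.** Take $f_i=\frac12p_i^2$. Its values and gradients are determined by those of $p_i$. The Hessian of $p_i$ has zero diagonal blocks, so

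$$\operatorname{tr}\nabla^2f(x)=\frac1n\sum_i\|\nabla p_i(x)\|^2\ge\|\Psi(\theta)\|^2 .$$

Both the loss and this trace vanish at $x^\star$. Lemma B.1 and averaging over the matrices give a fixed training set with the stated lower bound.

For the upper bound, query one example at $(\theta,w)$ with $w$ Gaussian. If the $w$-part of the reply vanishes, then almost surely $\Psi(\theta)=0$ and $(\theta,0)=x^\star$. Otherwise, normalizing that part gives $u=\pm O_i^\top\Psi(\theta)/\|\Psi(\theta)\|$.

Revisit the example at $(\theta,u)$. The $\theta$-part of the reply is

$$O_0^\top J^\top\Psi(\theta)=\nabla_\theta\tfrac12\|\Psi(\theta)\|^2 .$$

The Hessian of this quadratic is positive definite and has at most $K$ distinct eigenvalues. Conjugate gradients therefore finds its minimizer with $K+1$ such pairs of queries.

**Part 2.** Take $f_i=p_i+\frac\mu2\|x\|^2$, where $\mu=16/\sqrt n\le1$. These losses are $2$-smooth.

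Let $\bar O=\frac1n\sum_{i=1}^nO_i$. For fixed unit vectors $v,v'$, the variable $\langle v,\bar Ov'\rangle$ is sub-Gaussian with variance proxy $1/(nD)$. A union bound over two $\frac14$-nets gives

$$\mathbb P(\|\bar O\|>\mu/2)\le81^De^{-8D}<0.03 .$$

Together with Lemma B.1, this yields a fixed instance with $\|\bar O\|\le\mu/2$ on which $\|\Psi(\hat\theta)\|\ge1/(4K)$ with probability at least $3/4$.

On this instance $\nabla^2f\succeq\frac\mu2I$. Using $\|\Psi(\theta)\|\le\|\theta\|+1$ and $\|\nabla f_i(x)\|\ge\|\Psi(\theta)\|-\mu\|w\|$, we obtain

$$F_\rho(x)\ge\rho\|\Psi(\theta)\|+\frac\mu4\|x\|^2-\frac{3\mu}2\|x\|\ge\rho\|\Psi(\theta)\|-\frac{9\mu}4 .$$

Since $F_\rho(x^\star)\le3\mu/2$, the error is at least $\rho/(4K)-15\mu/4$, as claimed.

The same display shows that the minimizer of $F_\rho$ has norm less than $7$. As $\|\nabla f_i(0)\|\le1$, the value of $\Gamma$ there is bounded by an absolute constant. Theorem 4.10(2), with $\lambda=0$, $L=2$ and $x_0=0$, gives the bound for SAMPa. ∎
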